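\documentclass[a4paper]{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tg}{\tau^{\mathrm{glob}}}
\newcommand{\tl}{\tau^{\mathrm{loc}}}
\newcommand{\OneSol}{\textnormal{H}$_1$\xspace}
\newcommand{\HSum}{\textnormal{H}$_{\mathrm{sum}}$\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Budget Thresholds for Robust Interpretable Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
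\maketitle

\begin{abstract}
A shallow decision tree that maps observed costs to solutions is a transparent substitute for a solver. Goerigk, Hartisch and Merten studied how to choose such a tree when an adversary with a limited budget distorts the observations. For depth $D$, $N$ samples and cost range $M$, they proved that a single solution is optimal once a per-sample budget exceeds $DM$ or a shared budget exceeds $DNM$. They also proved weak NP-hardness of choosing the solutions for a given tree.

We replace both results by a dichotomy. For budgets $\lambda DM$ and $\lambda DNM$, a single solution is always optimal from $\lambda=1/2$ and $\lambda=1/4$ on, respectively. Both constants are best possible, and the problem is hard for every smaller positive $\lambda$ and every fixed depth. With per-sample budgets, the best polynomial-time approximation ratio is then exactly $2^D$, unless P${}={}$NP. With a shared budget, the problem is $\Sigma_2^p$-complete, and the single solution has a ratio tending to $1/(4\lambda)$ as $N$ grows. For shortest paths, any better ratio is NP-hard to achieve.
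\end{abstract}

\section{Introduction}

\subsection{Motivation}

A decision tree can tell a planner which solution to use after a few questions about the current costs. If the answers are unreliable, the tree may recommend a poor solution, and at some level of unreliability it is best to ask nothing. We want to know where this level lies and how well trees can be optimized below it.

Goerigk, Hartisch and Merten \cite{GHM} formalized this setting as the robust interpretable tree problem (RIT). There are $N$ cost samples, the tree has depth at most $D$, and $M$ is the largest range of an item cost in the data. The $\ell_1$-size of the perturbation is bounded for each sample (local budget) or in total (global budget). They prove two theorems.
\begin{enumerate}
\item The heuristic \OneSol, which uses the same solution for all observations, is optimal for a local budget above $DM$ and for a global budget above $DNM$ \cite[Theorem~4.1]{GHM}.
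\item The leaf solution assignment problem (LSAP), in which the splits are prescribed, is NP-hard when the underlying problem is selection \cite[Theorem~4.2]{GHM}. The reduction is from the partition problem.
\end{enumerate}
They name performance guarantees as an open problem. We determine the best constants in the first theorem. We then strengthen the second to tight inapproximability and to $\Sigma_2^p$-completeness, for all budget levels below these constants and for free as well as prescribed splits.

\subsection{Motivating Example}

Take two parallel arcs and an even number $N$ of samples, half of them equal to $(0,1)$ and half equal to $(1,0)$. Let $D=1$, and note that $M=1$. Each arc has total cost $N/2$. Consider the tree that recommends the first arc if its observed cost is at most $1/2$, and the second arc otherwise.

With a local budget below $1/2$, no sample can be misdirected and the tree has cost zero. With a global budget $\Gamma$, each misdirected sample adds one to the cost and consumes at least $1/2$ of the budget. So the tree costs at most $2\Gamma$, and it beats a single solution whenever $\Gamma<N/4$.

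The guarantee of \cite{GHM} starts only at the budgets $1$ and $N$. We will see that this example is already extremal: with $D=M=1$, no tree helps on any instance from the budgets $1/2$ and $N/4$ on. The example also shows how the two models differ. The advantage of a tree disappears abruptly for a local budget and gradually for a global one.

\subsection{Related Work}

Trees as surrogates for optimization were introduced by Goerigk and Hartisch \cite{GH}, who observed that without perturbations one can enumerate the splits and solve one nominal problem per leaf. Further work treats features \cite{GHMS}, sparse linear rules \cite{GHM26} and counterfactual explanations \cite{GKM}. We know of no earlier improvement of the two theorems of \cite{GHM}. In adversarial classification, merging samples at a common point is an established way to obtain lower bounds \cite{BCM,GJK}. Our attacks also merge samples, but they exploit that a leaf restricts at most $D$ coordinates.

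Several of our tools come from elsewhere. Theorem~\ref{thm:loc} uses an exponential potential of the kind known from balancing games \cite{Spencer}, together with random covering codes \cite{CHLL}. Replacing a maximum by a sum, as in Theorem~\ref{thm:sum}, is standard in min-max optimization \cite{ABV}. Lemma~\ref{lem:overlap} adapts the multi-prover system of Feige \cite{Feige} and adds unchecked positions in the spirit of Feige and Kilian \cite{FK}. Lemma~\ref{lem:cover} substitutes a graph into its own arcs, as Kasperski and Zieli\'nski \cite{KZ} did for min-max shortest paths; see \cite{CMM} for a recent use with vector costs. Our $\Sigma_2^p$-hardness proof starts from knapsack interdiction with unit attack costs \cite{BCCH,GW}.

\subsection{Contribution and Structure of the Paper}

\paragraph{Contribution of this paper.}
We scale budgets by the parameter $\lambda$ used in the experiments of \cite{GHM}. On this scale, their first theorem covers $\lambda>1$. In statements about approximation, we assume that solutions have nonnegative cost in all samples and that the nominal problem is solvable in polynomial time.

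\begin{theorem}\label{thm:main}
Fix a depth $D\ge1$ and a rational $\lambda>0$. The following holds for both (RIT) and (LSAP).
\begin{enumerate}
\item[(a)] Let the budget be local and equal to $\lambda DM$. If $\lambda\ge1/2$, then \OneSol is optimal. If $\lambda<1/2$, there is a polynomial-time $2^D$-approximation, and every smaller constant ratio is NP-hard to achieve, for selection and for shortest paths.
\item[(b)] Let the budget be global and equal to $\lambda DNM$. If $\lambda\ge1/4$, then \OneSol is optimal. If $\lambda<1/4$, the decision problem is $\Sigma_2^p$-complete, for selection and for shortest paths. In this case \OneSol has ratio at most $1/(4\lambda-4/N)$ for $N>1/\lambda$. For shortest paths, every ratio below $1/(4\lambda)$ is NP-hard to achieve, even if $N$ must exceed any given constant.
\end{enumerate}
\end{theorem}

We also study the dependence on $N$. The critical global budget is exactly $DM\lfloor N^2/4\rfloor/N$. The critical local budget equals $DM/2$ if and only if $N\ge2^D$, and for fewer samples we determine it up to lower-order terms.

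\paragraph{Course of the work.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:heur} proves the positive parts of Theorem~\ref{thm:main} (Theorems~\ref{thm:glob}, \ref{thm:loc} and~\ref{thm:sum}). Section~\ref{sec:compl} proves the negative parts (Theorems~\ref{thm:lochard}, \ref{thm:sigma} and~\ref{thm:globhard}). Section~\ref{sec:concl} lists what remains open.

\section{Robust Interpretable Surrogates}\label{sec:model}

\subsection{Problem Formulation and Uncertainty Sets}

We use the model of \cite[Section~2.1]{GHM}. Let $\X\subseteq\R^n$ be a nonempty compact set of solutions and let $\bm c_1,\dots,\bm c_N\in\R^n$ be samples. In the \emph{selection problem}, $\X$ consists of the incidence vectors of all $p$-element subsets of $[n]=\{1,\dots,n\}$. In the \emph{shortest path problem}, it consists of those of all source--sink paths in an acyclic digraph. Put
\[
\underline c_i=\min_j c_{j,i},\qquad \overline c_i=\max_j c_{j,i},\qquad M=\max_i\,(\overline c_i-\underline c_i).
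\]
We exclude the trivial case $M=0$, so $N\ge2$.

A tree $T$ has depth at most $D$. Each inner node has an item $i$ and a threshold $\theta\in[\underline c_i,\overline c_i]$. It sends an observation $\hat{\bm c}$ to the left if $\hat c_i\le\theta$, and to the right otherwise. Each leaf $k$ holds a solution $\bm x_k\in\X$, and $T(\hat{\bm c})$ is the solution that $\hat{\bm c}$ arrives at. We call $\|\bm\xi_j\|_1$ the \emph{effort} of a perturbation $\bm\xi_j$ of sample $j$. For a budget $\Gamma\ge0$, the uncertainty set $\U$ is one of
\[
\U_{\mathrm{loc}}=\Big\{(\bm\xi_1,\dots,\bm\xi_N):\max_j\|\bm\xi_j\|_1\le\Gamma\Big\},\qquad
\U_{\mathrm{glob}}=\Big\{(\bm\xi_1,\dots,\bm\xi_N):\sum_j\|\bm\xi_j\|_1\le\Gamma\Big\}.
\]
The problem is to find a tree attaining
\begin{equation}
\OPT=\min_T\val(T),\qquad \val(T)=\max_{\bm\xi\in\U}\sum_{j\in[N]}\bm c_j^\top T(\bm c_j+\bm\xi_j).\tag{RIT}
\end{equation}
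In (LSAP), the splits are part of the input and only the $\bm x_k$ are chosen. The decision versions ask whether the optimum is at most a given rational number. Heuristic \OneSol uses one solution everywhere and has the value
\[
z_1=\min_{\bm x\in\X}\sum_{j\in[N]}\bm c_j^\top\bm x .
\]
We say that \emph{costs are nonnegative} if $\bm c_j^\top\bm x\ge0$ for all $j$ and all $\bm x\in\X$.

\begin{definition}
The critical budget $\tl(D,N)$ is the infimum of all $g\ge0$ such that \OneSol is optimal in every instance of (RIT) with depth $D$, $N$ samples and a local budget $\Gamma\ge gM$. The critical budget $\tg(D,N)$ is defined likewise for a global budget.
\end{definition}

\subsection{Moving Samples Between Leaves}\label{sec:moving}

The \emph{cell} of a node is the set of observations that arrive there. It is a product of intervals. A split with an empty child can be removed without changing the map $T$, so we may assume that all cells are nonempty. If the adversary can send all samples to one leaf, then $\val(T)\ge z_1$.

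Let $\bm y\in\R^n$ lie in the cell of leaf $k$. To \emph{pull sample $j$ towards $\bm y$} means to replace $c_{j,i}$ by $y_i$ for each item $i$ on which $\bm c_j$ violates a condition on the path to $k$. This changes at most $D$ entries, and the result lies in the cell of $k$.

All our instances contain $D$ \emph{signal items}. Sample $j$ has a \emph{position} $\bm s_j\in[0,1]^D$, and signal item $i$ costs $1+s_{j,i}$ in this sample. The positions $\bm0$ and $\bm1$ always occur. The \emph{cube tree} queries signal item $i$ on its $i$th level with threshold $3/2$. Its leaves are indexed by $\sigma\in\{0,1\}^D$, where $\sigma_i=1$ means going right, and we write $|\sigma|=\sum_i\sigma_i$. If a sample is positioned at a vertex of the cube, then sending it to leaf $\sigma$ takes effort at least half the Hamming distance between this vertex and $\sigma$.

The next lemma handles the fact that thresholds are real numbers. Call two choices of splits on the same tree shape \emph{equivalent} if the adversary can realize the same assignments of samples to leaves in both.

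\begin{lemma}\label{lem:rep}
Let $D$ be fixed and the data rational. Every choice of splits is equivalent to one with rational thresholds of polynomial encoding length. For a local budget, a representative of every equivalence class can be listed in polynomial time.
\end{lemma}

\begin{proof}
There are polynomially many ways to choose the shape and the item $i(q)$ at each inner node $q$. Fix one, and regard the $d<2^D$ thresholds $\theta_q$ as variables. The signs of $\theta_q-\theta_{q'}$ and $\theta_q-c_{j,i(q)}$ determine whether the thresholds are admissible, which cells are empty, which thresholds bound each cell, and which of these bounds $\bm c_j$ violates. Given these signs, the distance from $\bm c_j$ to a nonempty cell has the form
\[
\sum_q e_q\,(\theta_q-c_{j,i(q)}),\qquad e_q\in\{-1,0,1\},
\]
and it is attained unless $\bm c_j$ violates a strict bound. For a local budget, the class is therefore determined once we also know how each such expression compares with $\Gamma$. For a global budget, we compare $\Gamma$ with all sums of one such expression per sample.

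A realizable sign pattern is a solvable system of linear equations and strict inequalities in $d$ variables, each of polynomial encoding length. It has a solution of polynomial encoding length, whatever the number of rows \cite[Chapter~10]{Schrijver}. In the local case there are $O(N)$ affine functions and thus $O(N^d)$ realizable patterns. They can be listed by adding one function at a time and testing each extension by linear programming.
\end{proof}

\section{Heuristics}\label{sec:heur}

The guarantees in this section are proved for each choice of splits separately. They therefore hold for (LSAP) as well as for (RIT).

\subsection{Baseline Heuristic \texorpdfstring{\OneSol}{H1}: Global Budget}

The argument in \cite{GHM} lets every sample reach every leaf. It suffices that all samples reach one leaf, and the adversary may choose which.

\begin{theorem}\label{thm:glob}
Let $\tau=D\lfloor N^2/4\rfloor/N$, so that $\tau\le DN/4$. For a global budget $\Gamma$, the following holds.
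\begin{enumerate}
\item[(i)] If $\Gamma\ge\tau M$, then \OneSol is optimal.
\item[(ii)] If $DM<\Gamma\le\tau M$ and costs are nonnegative, then $z_1\le\dfrac{\tau M}{\Gamma-DM}\,\OPT$.
\item[(iii)] For all $D$, $N$ and $0\le\Gamma<\tau$, there is a selection instance with $M=1$, $z_1>0$ and $\OPT\le(\Gamma/\tau)z_1$.
\end{enumerate}
In particular, $\tg(D,N)=\tau$.
\end{theorem}

\begin{proof}
Fix a tree. Let $\bm y$ be the mean of the samples, $k$ its leaf, and $r_j$ the effort of pulling sample $j$ towards $\bm y$. Then $r_j\le DM$.

Consider one condition on the path to $k$, say on item $i$. All samples violating it lie on the same side of $y_i$, and the total deviations above and below the mean are equal. With $A=\{j:c_{j,i}>y_i\}$, this condition therefore accounts for a total effort of at most
\[
\sum_{j\in A}(c_{j,i}-y_i)=\frac1N\sum_{j\in A}\sum_{j'\notin A}(c_{j,i}-c_{j',i})\le\frac{|A|(N-|A|)}{N}M\le\frac{\lfloor N^2/4\rfloor}{N}M .
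\]
There are at most $D$ conditions. Hence $\sum_jr_j\le\tau M$, which proves (i).

For (ii), sort the samples by nonincreasing $\bm c_j^\top\bm x_k/r_j$, starting with those that have $r_j=0$. Pull the longest prefix that fits into the budget. If it contains all samples, the value is at least $z_1$. Otherwise its effort exceeds $\Gamma-DM$. By the sorting, the prefix then carries at least the share $(\Gamma-DM)/(\tau M)$ of $\sum_j\bm c_j^\top\bm x_k\ge z_1$. The other samples contribute nonnegative costs.

For (iii), place $a=\lfloor N/2\rfloor$ samples at $\bm1$ and the others at $\bm0$. Use the cube tree with its thresholds changed to $1+a/N$. Sending sample $j$ to leaf $\sigma$ takes effort at least
\[
\rho^j_\sigma=\begin{cases}\frac aN|\sigma|&\text{if }\bm s_j=\bm0,\\[2pt](1-\frac aN)(D-|\sigma|)&\text{if }\bm s_j=\bm1.\end{cases}
\]
For every $\sigma$ we have $\sum_j\rho^j_\sigma=Da(N-a)/N=\tau$. Let $p=1$. For each $\sigma$, add an item that costs $\rho^j_\sigma/D\in[0,1]$ in sample $j$, and put it in leaf $\sigma$. Then $M=1$. Each signal item has total cost at least $N$, so $z_1=\tau/D$. The tree has value at most $\Gamma/D$.
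\end{proof}

For $\Gamma=\lambda DNM$ with $1/N<\lambda<1/4$, parts (i) and (ii) give the ratio $1/(4\lambda-4/N)$ stated in Theorem~\ref{thm:main}.

\subsection{Baseline Heuristic \texorpdfstring{\OneSol}{H1}: Local Budget}

Let $h(y)=-y\log_2y-(1-y)\log_2(1-y)$ be the binary entropy. For $s\in(0,1)$, let $\varphi(s)$ be the solution $y\in(1/2,1)$ of $1-h(y)=s$. Put $\varphi(s)=1/2$ for $s\le0$ and $\varphi(s)=1$ for $s\ge1$.

\begin{theorem}\label{thm:loc}
For a local budget $\Gamma\ge DM/2$, heuristic \OneSol is optimal. We have $\tl(D,N)=D/2$ if and only if $N\ge2^D$. In general,
\begin{equation}\label{eq:entropy}
\frac12\left\lfloor D\,\varphi\Big(\frac1D\log_2\frac{N}{(D+1)^2}\Big)\right\rfloor\ \le\ \tl(D,N)\ \le\ \frac D2\,\varphi\Big(\frac{\log_2N}{D}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Pulling a sample towards the \emph{midrange vector}, with entries $(\underline c_i+\overline c_i)/2$, takes effort at most $DM/2$. This proves the first claim and the upper bound for $N\ge2^D$.

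\emph{Upper bound for $N<2^D$.} Scale the instance so that $M=1$. Let $y=\varphi(\log_2N/D)\in(1/2,1)$ and define $\beta>0$ by $e^{\beta/2}=y/(1-y)$. We walk down from the root. Let $L_j$ be the sum of the distances from $\bm c_j$ to the half-spaces chosen so far, and let $\Phi=\sum_je^{\beta L_j}$. Initially $\Phi=N$.

At a node with item $i$ and threshold $\theta$, put $\vartheta=\theta-\underline c_i\in[0,1]$. Let $\pi$ be the share of $\Phi$ that comes from samples with $c_{j,i}\le\theta$. Going right increases $\Phi$ by at most the fraction $\pi(e^{\beta\vartheta}-1)$. Going left increases it by at most the fraction $(1-\pi)(e^{\beta(1-\vartheta)}-1)$. The product of these two numbers is
\[
\pi(1-\pi)\big(e^\beta+1-e^{\beta\vartheta}-e^{\beta(1-\vartheta)}\big)\le\tfrac14\big(e^{\beta/2}-1\big)^2 .
\]
So one of the two directions multiplies $\Phi$ by at most $(1+e^{\beta/2})/2=1/(2-2y)$, and we take it. Since $N=(2y^y(1-y)^{1-y})^D$, at the leaf we have
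\[
e^{\beta L_j}\le N(2-2y)^{-D}=\Big(\frac y{1-y}\Big)^{yD}=e^{\beta yD/2}\qquad\text{for all }j.
\]
The cell of the leaf is a nonempty product of intervals, so its $\ell_1$-distance from $\bm c_j$ is at most $L_j\le yD/2$. Every budget above $yD/2$ thus suffices to send all samples there. In particular, $\tl(D,N)<D/2$.

\emph{Lower bounds.} Let $t$ be an integer. Suppose there are positions $\bm s_1,\dots,\bm s_N\in\{0,1\}^D$, including $\bm0$ and $\bm1$, such that each $\sigma\in\{0,1\}^D$ has Hamming distance at least $t$ from one of them. Let $p=1$. For each $\sigma$, add an item that costs $1$ in the samples at distance at least $t$ from $\sigma$, and $0$ in the others. Put it in leaf $\sigma$ of the cube tree. Then $M=1$ and $z_1\ge1$, while the tree has value $0$ for $\Gamma<t/2$. Hence $\tl(D,N)\ge t/2$.

If $N\ge2^D$, we use all vertices and $t=D$. For \eqref{eq:entropy}, let $t$ be the integer part on its left-hand side. If $t\le\lceil D/2\rceil$, the positions $\bm0$ and $\bm1$ suffice. Otherwise $N>(D+1)^2$ and $2^{D(1-h(t/D))}\le N/(D+1)^2$. A uniformly random vertex has distance exactly $t$ from a given $\sigma$ with probability
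\[
\binom Dt2^{-D}\ge\frac{2^{-D(1-h(t/D))}}{D+1}\ge\frac{D+1}N .
\]
Draw the remaining $N-2$ positions independently. They fail for some $\sigma$ with probability at most $2^De^{-(N-2)(D+1)/N}\le(2/e)^D<1$.
\end{proof}

The function $1-h$ is increasing on $[1/2,1]$ and has second derivative at least $4/\ln2$. Hence $\varphi(s)-\varphi(s')\le\sqrt{(s-s')(\ln2)/2}$ for $s\ge s'$. This gives the following explicit form of the bounds.

\begin{cor}
The two sides of \eqref{eq:entropy} differ by at most $\frac12(1+\sqrt{D\ln(D+1)})$. Their ratio thus tends to one as $D\to\infty$, uniformly in $N$. Moreover, $\tl(D,N)\le D/4+\sqrt{D(\ln N)/8}$.
\end{cor}

A method that optimizes the leaf solutions for some fixed splits, such as H$_{\mathrm{tree}}$ of \cite{GHM}, returns a value of at most $z_1$. It therefore inherits all our guarantees for \OneSol.

\subsection{Heuristic \texorpdfstring{\HSum}{Hsum}: One Nominal Problem per Leaf}

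The instances in the last proof show that \OneSol has no bounded ratio below the critical local budget. A different heuristic does. For given splits, let $R(j)$ be the set of leaves that sample $j$ can reach. Heuristic \HSum puts into leaf $k$ a minimizer $\bm x_k$ of $\sum_{j:k\in R(j)}\bm c_j^\top\bm x$ over $\X$. For (RIT), it does so for all splits listed by Lemma~\ref{lem:rep} and returns the best tree.

\begin{theorem}\label{thm:sum}
For a local budget and nonnegative costs, \HSum has ratio at most $2^D$. For fixed $D$, it runs in polynomial time apart from solving polynomially many nominal problems.
\end{theorem}

\begin{proof}
Fix the splits, and let $\bm x_k^*$ be optimal leaf solutions for them. The value of the heuristic tree can be computed directly and satisfies
\[
\sum_j\max_{k\in R(j)}\bm c_j^\top\bm x_k
\le\sum_k\sum_{j:k\in R(j)}\bm c_j^\top\bm x_k
\le\sum_k\sum_{j:k\in R(j)}\bm c_j^\top\bm x^*_k
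\le2^D\sum_j\max_{k\in R(j)}\bm c_j^\top\bm x^*_k .
\]
For (RIT), one of the listed choices of splits is equivalent to an optimal one.
\end{proof}

\section{Complexity}\label{sec:compl}

In each reduction below, the cube tree certifies the yes-instances, and the bound for no-instances holds for all trees. So each reduction applies to both (RIT) and (LSAP). By scaling costs and budget, one can also obtain $\Gamma=1$ as in \cite[Theorem~4.2]{GHM}.

We use two known results. In a \emph{3CNF-5 formula}, each clause contains three distinct variables and each variable occurs in five clauses. An \emph{incidence} is a pair of a clause and one of its variables. In the \emph{$t$-fold clause--variable game}, $t$ incidences are drawn independently and uniformly. One prover sees the $t$ clauses and names a satisfying assignment for each. The other sees the $t$ variables and names a value for each. They win if they agree in all $t$ positions.

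\begin{fact}[{Feige \cite[Sections~2.1 and~2.2]{Feige}, using Raz \cite{Raz}}]\label{fact:pcp}
There is a constant $\omega\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those for which, for every $t\ge1$, the $t$-fold game is won with probability at most $\omega^t$. We call the latter \emph{no-formulas}.
\end{fact}

\begin{fact}[{Boggio Tomasaz et al.\ \cite[Theorem~2.3]{BCCH}}]\label{fact:knap}
The following problem is $\Sigma_2^p$-complete. Given are positive integers $w_i,v_i$ for $i\in[n_0]$, and $C$, $V$ and $p\le n_0$. Is there a set $S\subseteq[n_0]$ with $|S|=p$ such that $v(J)\le V-1$ for all $J\subseteq S$ with $w(J)\le C$?
\end{fact}

Here $w(J)=\sum_{i\in J}w_i$, and likewise for other vectors. The set $S$ consists of the items that are not interdicted.

\subsection{Forcing the Splits}\label{sec:force}

Our first two reductions share a frame. Its input is a selection problem on $n'$ \emph{ordinary items} with parameter $p\ge1$, and a list of samples, each with a position $\bm s_j$ and \emph{raw costs} $\bm a_j\in\mathbb Q_{\ge0}^{n'}$. There are also rational parameters $\delta\in(0,1/4]$, $Z>0$ and $L\ge1$. Put
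\[
\varepsilon=2^{-D-3}\delta^2,\qquad \eta=\Big\lceil Z+1+\frac{4p}{\varepsilon}\sum_j\|\bm a_j\|_1\Big\rceil^{-1}.
\]
The ordinary items cost $\eta\bm a_j$ in sample $j$. We add the signal items and one \emph{padding item} of cost $1$. We also add a \emph{padding sample} with position $\bm0$ and raw costs zero, in which the padding item costs $1+L$ instead. Then $M=L$.

For shortest paths, we use nodes $(i,u)$ with $0\le i\le n'$ and $0\le u\le p$. The source is $(0,0)$ and the sink is $(n',p)$. Arcs from $(i-1,u)$ to $(i,u)$ are free, and arcs from $(i-1,u-1)$ to $(i,u)$ have the cost of ordinary item $i$. The signal and padding items become arcs from source to sink. The arguments below apply to both versions.

A solution is \emph{ordinary} if it avoids the signal and padding items. Ordinary solutions correspond to $p$-element sets of ordinary items and cost nothing in the padding sample. Every other solution costs at least $1>\eta Z$ in each sample. So if $\val(T)\le\eta Z$, every leaf that some sample can reach holds an ordinary solution.

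For $\bm s\in[0,1]^D$, let $\bm c(\bm s)$ be the observation with signal entries $1+s_i$, padding entry $1$ and all other entries $0$. The attacks we construct leave the padding sample alone. They first move every other sample $j$ to $\bm c(\bm s_j)$, with total effort at most $\varepsilon/4$, and then change only positions.

For any tree, grouping the points $\bm s$ by the leaf of $\bm c(\bm s)$ partitions $[0,1]^D$ into at most $2^D$ nonempty \emph{boxes}. A box $B$ is \emph{wide} if its side lengths satisfy $\sum_ib_i>D/2+\varepsilon$. For a wide box and any vertex $\sigma$, the $\ell_1$-distances satisfy
\begin{equation}\label{eq:wide}
\operatorname{dist}(\sigma,B)+\operatorname{dist}(\bm1-\sigma,B)=\sum_i(1-b_i)<D/2-\varepsilon .
\end{equation}
A tree without a wide box must be close to the cube tree, in the following sense.

\begin{lemma}\label{lem:rigid}
If no box is wide, there are exactly $2^D$ boxes $B_\sigma$, $\sigma\in\{0,1\}^D$, and $B_\sigma$ contains all $\bm s\in[0,1]^D$ with $\|\bm s-\sigma\|_\infty\le1/2-\delta$.
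\end{lemma}

\begin{proof}
For a box $B$ of positive volume, write $b_i=(1+u_i)/2$ with $u_i\in(-1,1]$. Then $\sum_iu_i\le2\varepsilon$. Since $\ln(1+u)\le u-u^2/4$ on $(-1,1]$,
\[
2^D\operatorname{vol}(B)\le\exp\Big(2\varepsilon-\frac14\sum_iu_i^2\Big).
\]
Call a box balanced if $|b_i-1/2|<\delta$ for all $i$. Every box has $2^D\operatorname{vol}(B)\le e^{2\varepsilon}$, and an unbalanced one has $2^D\operatorname{vol}(B)\le e^{2\varepsilon-\delta^2}$. The volumes add up to one. If fewer than $2^D$ boxes were balanced, we would get
\[
2^De^{-2\varepsilon}\le2^D-1+e^{-\delta^2}\le2^D-\delta^2/2 .
\]
This contradicts $2^De^{-2\varepsilon}\ge2^D-2^{D+1}\varepsilon=2^D-\delta^2/4$.

So there are $2^D$ boxes, all balanced. Their sides are shorter than $1$. Each therefore contains at most one vertex of the cube, and hence exactly one. Their sides are also longer than $1/2-\delta$, which gives the claim.
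\end{proof}

In this situation, a vertex at Hamming distance $d$ from $\sigma$ can be moved into $B_\sigma$ with effort at most $d(1/2+\delta)$.

\subsection{Local Budget}

We first show that it is hard to choose $K$ selections whose costs fall on the same samples. A selection need not pick exactly one answer per question of a proof system. The unchecked positions in the proof make it useless to pick many answers to few questions.

\begin{lemma}\label{lem:overlap}
Fix $K\ge2$ and $\gamma\in(0,1)$. Given disjoint item sets $I_1,\dots,I_K$, an integer $p\ge1$ and nonnegative rational vectors $\bm a_j$ on their union, let
\[
F=\min\Big\{\sum_j\max_{k\in[K]}\bm a_j(S_k)\ :\ S_k\subseteq I_k,\ |S_k|=p\text{ for all }k\Big\}.
\]
It is NP-hard to distinguish $F\le1$ from $F>K-\gamma$.
\end{lemma}

\begin{proof}
Let $\nu=1/\lceil3K^2/\gamma\rceil$, and choose a constant $\ell$ with $(1-\nu+\nu\omega)^\ell\le\nu^5$. Take a 3CNF-5 formula. A \emph{question} is an $\ell$-tuple of clauses, and an \emph{answer} to it is an $\ell$-tuple of satisfying assignments, one per clause. Let $I_k$ consist of all triples of the index $k$, a question and an answer to it. Let $p$ be the number of questions.

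We draw questions $q_1,\dots,q_K$, treating the $\ell$ positions independently. With probability $\nu$, a position is \emph{checked}: we draw a uniform variable, and each $q_k$ independently receives a uniform one of its five clauses. Otherwise each $q_k$ independently receives a uniform clause of the formula. Each $q_k$ is uniformly distributed.

Let $r$ denote the whole outcome, including the checked positions and their variables. The \emph{pattern} of an answer to $q_k$ lists, for each checked position, the value it gives there to the drawn variable. For each outcome $r$ and each pattern $b$ we create a vector $\bm a_{r,b}$. It has entry $\Pr[r]$ on the items $(k,q_k,y)$ for which $y$ has pattern $b$, and entry $0$ elsewhere. The construction has polynomial size.

For given sets $S_k$, let $m_k(q)$ be the number of answers to $q$ in $S_k$. Let $n_k(r,b)$ be the number of answers to $q_k$ in $S_k$ with pattern $b$. We abbreviate $m_k=m_k(q_k)$. Then $\sum_bn_k(r,b)=m_k$ and $\E\,m_k=1$, and the objective equals $\E\sum_b\max_kn_k(r,b)$.

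If the formula is satisfiable, answer every question according to one satisfying assignment. For each $r$, the $K$ answers have the same pattern, so the objective is $1$.

Now take a no-formula and arbitrary sets $S_k$. Nonnegative numbers satisfy $\max_kn_k\ge\sum_kn_k-\sum_{k<l}\min\{n_k,n_l\}$. So the objective is at least
\[
K-\sum_{k<l}\E\,O_{kl},\qquad\text{where }O_{kl}=\sum_b\min\{n_k(r,b),n_l(r,b)\}.
\]
Since $5\nu\binom K2<\gamma$, it suffices to show $\E\,O_{kl}\le5\nu$.

\emph{Outcomes with $m_k>\nu^{-2}$ or $m_l>\nu^{-2}$.} In one position, the transition matrix from the clause of $q_k$ to that of $q_l$ is $\nu P+(1-\nu)P'$. Here $P$ is symmetric and stochastic, and $P'$ is the stochastic matrix with all entries equal. On the orthogonal complement of the constants, this matrix has all eigenvalues in $[-\nu,\nu]$, and so does its $\ell$th tensor power. Hence all functions $f,g$ on questions satisfy
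\[
\E[f(q_k)g(q_l)]\le\E f\,\E g+\nu\sqrt{\E f^2\,\E g^2}.
\]
Let $f(q)=\sqrt{m_k(q)}$ if $m_k(q)>\nu^{-2}$ and $f(q)=0$ otherwise, and let $g(q)=\sqrt{m_l(q)}$. Then $\E f\le\nu\,\E\,m_k=\nu$, and $\E g$, $\E f^2$ and $\E g^2$ are at most $1$. As $O_{kl}\le\min\{m_k,m_l\}\le\sqrt{m_km_l}$, the outcomes with $m_k>\nu^{-2}$ contribute at most $2\nu$ to $\E\,O_{kl}$. By symmetry, so do those with $m_l>\nu^{-2}$.

\emph{The other outcomes.} Let player $k$ reply to a question with a uniformly random one of its answers in $S_k$, or arbitrarily if there is none. Let player $l$ independently do the same with $S_l$. Then
\[
O_{kl}\le\sum_bn_k(r,b)n_l(r,b)=m_km_l\Pr[\text{equal patterns}\mid r]\le\nu^{-4}\Pr[\text{equal patterns}\mid r].
\]
To bound the overall probability of equal patterns, condition on the set of checked positions, say $t$ many, and on all clauses in the other positions. The players then yield a randomized strategy for the $t$-fold game. The clause prover acts as player $k$. The variable prover draws one of the five clauses of each variable, acts as player $l$, and reports the pattern. Randomization does not help the provers, so the patterns are equal with probability at most $\omega^t$. Averaging over the binomial number $t$ gives $(1-\nu+\nu\omega)^\ell\le\nu^5$. These outcomes thus contribute at most $\nu$.
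\end{proof}

\begin{theorem}\label{thm:lochard}
Fix $D\ge1$, a rational $\lambda\in(0,1/2)$ and $\gamma\in(0,1)$. With the local budget $\lambda DM$, it is NP-hard to approximate (RIT) or (LSAP) within $2^D-\gamma$, for selection and for shortest paths.
\end{theorem}

\begin{proof}
Take an instance of Lemma~\ref{lem:overlap} with $K=2^D$, and index its item sets as $I_\sigma$ with $\sigma\in\{0,1\}^D$. These are the ordinary items. Each vector $\bm a_j$ gives a \emph{central sample} with position $(1/2,\dots,1/2)$ and raw costs $\bm a_j$. For each $\sigma$, add an \emph{anchor} sample at position $\bm1-\sigma$. Its raw cost is $K+1$ on each item of $I_\sigma$ and $0$ elsewhere. Apply Section~\ref{sec:force} with
\[
\delta=\min\Big\{\frac1{4D},\frac12-\lambda\Big\},\qquad Z=K,\qquad\Gamma=\frac{D-\varepsilon}2,\qquad L=\frac\Gamma{\lambda D}.
\]
As $\varepsilon\le1/2-\lambda$, we have $L\ge1$. Also $\Gamma=\lambda DM$.

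Suppose $F\le1$, attained by sets $S_\sigma$. Put $S_\sigma$ in leaf $\sigma$ of the cube tree. The anchor at $\bm1-\sigma$ would need effort at least $D/2>\Gamma$ to reach this leaf. So the anchors pay nothing, and the value is at most $\eta$.

Conversely, let $T$ be any tree with $\val(T)\le\eta(K-\gamma)$. By \eqref{eq:wide}, all anchors could reach a wide box, since $\varepsilon/4+D/2-\varepsilon\le\Gamma$. But every ordinary solution has raw cost at least $K+1$ for some anchor. So no box is wide, and Lemma~\ref{lem:rigid} applies.

Every anchor except the one at $\bm1-\sigma$ reaches $B_\sigma$ with effort at most
\[
\varepsilon/4+(D-1)(1/2+\delta)\le\varepsilon/4+D/2-1/4\le\Gamma .
\]
The solution of $B_\sigma$ is therefore ordinary and avoids all $I_{\sigma'}$ with $\sigma'\ne\sigma$. It is a $p$-element set $S_\sigma\subseteq I_\sigma$. Each central sample reaches each box with effort at most $\varepsilon/4+D\delta\le\Gamma$. Hence
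\[
\eta F\le\eta\sum_j\max_\sigma\bm a_j(S_\sigma)\le\val(T)\le\eta(K-\gamma).
\]
The value of a given tree can be computed in polynomial time for a local budget. So a $(K-\gamma)$-approximation would distinguish the two cases of Lemma~\ref{lem:overlap}.
\end{proof}

After clearing denominators, all numbers in this reduction are polynomially bounded. In particular, both problems are strongly NP-hard already for $D=1$.

\subsection{Global Budget}

In the next reduction, anchors absorb all of the budget except for less than $1/2$. The remainder is the capacity of a knapsack.

\begin{theorem}\label{thm:sigma}
Fix $D\ge1$ and a rational $\lambda\in(0,1/4)$. With the global budget $\lambda DNM$, the decision versions of (RIT) and (LSAP) are $\Sigma_2^p$-complete, for selection and for shortest paths.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rep}, it suffices to consider trees of polynomial encoding length. Given such a tree and an assignment of samples to leaves, we can check its realizability and compute its cost in polynomial time. So both problems lie in $\Sigma_2^p$.

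\emph{Construction.} Take an instance of Fact~\ref{fact:knap}. We may lower all weights above $C$ to $C+1$. Put $W=V+v([n_0])$ and $m=\lceil(n_0+3)/(1-4\lambda)\rceil$. The ordinary items form the set $I_0=[n_0]$ and further sets $I_1,\dots,I_D$ of $p$ items each. The samples are listed in Table~\ref{tab:sigma}.

\begin{table}[htb]
\centering
\caption{Positions and raw costs in the proof of Theorem~\ref{thm:sigma}.}\label{tab:sigma}
\begin{tabular}{l|l|l}
samples & position & raw costs\\\hline
$m$ anchors & $\bm0$ & $Wt$ on each item of $I_t$, $0\le t\le D$\\
$m$ anchors & $\bm1$ & $W(D-t)$ on each item of $I_t$, $0\le t\le D$\\
knapsack sample $i\in[n_0]$ & $(\frac12+\frac{w_i}{2C+2},0,\dots,0)$ & $v_i$ on item $i\in I_0$, otherwise $0$
\end{tabular}
\end{table}

With the padding sample, $N=2m+n_0+1$. Apply Section~\ref{sec:force} with
\[
\delta=\frac1{(2C+2)(mD+n_0+1)},\quad Z=Wp(mD-1)+V-1,\quad\Gamma=\frac{mD-\varepsilon}2,\quad L=\frac\Gamma{\lambda DN}.
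\]
The choice of $m$ gives $\Gamma\ge D(m-1)/2\ge\lambda DN$. Thus $L\ge1$, and $\Gamma=\lambda DNM$. We claim that a tree of value at most $\eta Z$ exists if and only if the required set $S$ exists.

\emph{From a set to a tree.} In the cube tree, put $S$ in leaf $\bm0$ and $I_{|\sigma|}$ in each leaf $\sigma\ne\bm0$. Consider any attack, and let $d$ be the sum of the Hamming distances between the anchors and their leaves. The anchors have raw cost $Wpd$ and consume effort at least $d/2$. So $d\le mD-1$.

If $d\le mD-2$, the total raw cost is at most $Wp(mD-2)+v([n_0])\le Z$. If $d=mD-1$, less than $1/2$ of the budget remains. The set $J$ of knapsack samples sent to leaf $\bm0$ then satisfies $w(J)/(2C+2)<1/2$, that is, $w(J)\le C$. The knapsack samples pay $v(J\cap S)\le V-1$, and the total is again at most $Z$.

\emph{From a tree to a set.} Let $\val(T)\le\eta Z$. By \eqref{eq:wide}, all anchors could be sent to a wide box with effort at most $\varepsilon/4+m(D/2-\varepsilon)\le\Gamma$. Together they have raw cost $WpmD>Z$ for every ordinary solution. So no box is wide, and Lemma~\ref{lem:rigid} applies. Let $S_\sigma$ be the solution of $B_\sigma$.

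Let $\sigma'$ arise from $\sigma$ by changing a single one to zero, and let $J\subseteq[n_0]$ satisfy $w(J)\le C$. Send one anchor from $\bm0$ to $B_{\sigma'}$, all other anchors to $B_\sigma$, and the knapsack samples in $J$ to $B_{\bm0}$. The Hamming distances of the anchors add up to $mD-1$. So the effort is at most
\[
\frac\varepsilon4+(mD-1)\Big(\frac12+\delta\Big)+\frac C{2C+2}+n_0\delta\ \le\ \frac\varepsilon4+\frac{mD}2-\delta\ \le\ \Gamma .
\]
Each box is reached in one of these attacks, so all $S_\sigma$ are ordinary. Put $g_\sigma=\sum_tt\,|S_\sigma\cap I_t|$, an integer between $0$ and $pD$. In the attack, the anchors have raw cost $WpmD-W(g_\sigma-g_{\sigma'})$ and the knapsack samples have raw cost at least $v(J\cap S_{\bm0})$. The total is at most $Z$, which means
\begin{equation}\label{eq:edge}
v(J\cap S_{\bm0})\le V-1+W(g_\sigma-g_{\sigma'}-p).
\end{equation}
Since $W>V-1$, the case $J=\emptyset$ gives $g_\sigma-g_{\sigma'}\ge p$. Summing along a monotone path in the cube gives $g_{\bm1}-g_{\bm0}\ge pD$. Hence $g_{\bm0}=0$, and $g_\sigma-g_{\sigma'}=p$ on every edge of this path. The first equation says that $S_{\bm0}\subseteq I_0$. By the second and \eqref{eq:edge}, every $J\subseteq S_{\bm0}$ with $w(J)\le C$ has $v(J)\le V-1$.
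\end{proof}

As mixed-integer linear feasibility is in NP, this rules out a compact replacement for the scenario generation method of \cite{GHM}.

\begin{cor}
Unless $\mathrm{NP}=\Sigma_2^p$, no polynomial-time algorithm transforms the instances of Theorem~\ref{thm:sigma} into mixed-integer linear programs with the same optimal value.
\end{cor}

It remains to show that the ratio of \OneSol cannot be beaten. If the cost of a path is concentrated on few samples, the adversary only needs to move those samples. The next lemma shows that it is hard to avoid such paths.

\begin{lemma}\label{lem:cover}
Fix $\alpha>0$. From a 3CNF-5 formula, one can construct in polynomial time a series-parallel digraph $G$, a set $U$, and a subset $A_e\subseteq U$ for each arc $e$, with the following properties.
\begin{enumerate}
\item[(i)] Every source--sink path $P$ satisfies $\sum_{e\in P}|A_e|=|U|$.
\item[(ii)] If the formula is satisfiable, the sets along some source--sink path partition $U$.
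\item[(iii)] For a no-formula, the sets along any source--sink path cover at most $\alpha|U|$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U^*$ consist of the triples $(C,v,b)$, where $(C,v)$ is an incidence and $b\in\{0,1\}$. The graph $G^*$ is a series of bundles of parallel arcs, one bundle per clause and one per variable. The bundle of clause $C$ has an arc for each satisfying assignment $y$, with the set $\{(C,v,y_v):v\in C\}$. The bundle of variable $v$ has an arc for each value $b$, with the set $\{(C,v,1-b):C\ni v\}$.

A path is a strategy for the $1$-fold game. For each incidence, its clause arc and its variable arc each cover one of the two associated elements. They cover different elements if the provers agree, and the same element otherwise. So $G^*$ satisfies (i) and (ii). For a no-formula, the provers disagree on at least a share $1-\omega$ of the incidences.

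Let $G_0$ be a single arc that covers a one-element set $U_0$. Obtain $G_{t+1}$ from $G^*$ by replacing each arc with a copy of $G_t$, and let $U_{t+1}=U^*\times U_t\times U_t$. Consider an arc with set $A'$ in the copy that replaces an arc with set $A$. Its new set is $A\times A'\times U_t$ if the replaced arc is a clause arc, and $A\times U_t\times A'$ if it is a variable arc. Properties (i) and (ii) follow by induction.

Take a no-formula, and suppose that every path of $G_t$ covers at most a share $f_t\le1$ of $U_t$. Fix a path of $G_{t+1}$ and an incidence, to which $2|U_t|^2$ elements belong. If the underlying strategy agrees on this incidence, at most a share $f_t$ of them is covered. Otherwise both copies cover elements above the same triple, using different coordinates. The share is then at most $(1-(1-f_t)^2)/2=f_t-f_t^2/2$. So we may take
\[
f_0=1,\qquad f_{t+1}=f_t-\frac{1-\omega}2f_t^2 .
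\]
This sequence decreases to zero. Choose a constant $t$ with $f_t\le\alpha$. Then $G_t$ and $U_t$ have polynomial size.
\end{proof}

\begin{theorem}\label{thm:globhard}
Fix $D\ge1$ and a rational $\lambda\in(0,1/4)$. Consider (RIT) or (LSAP) for shortest paths in series-parallel digraphs, with nonnegative costs, $z_1>0$ and the global budget $\lambda DNM$. It is NP-hard to find a tree of value below $z_1$, even under the promise that $\OPT\le4\lambda z_1$ and that $N$ exceeds any given constant. In particular, every ratio below $1/(4\lambda)$ is NP-hard to achieve.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $\alpha=2\lambda$. For each $u\in U$, create a sample $(u,\bm0)$ at position $\bm0$ and a sample $(u,\bm1)$ at position $\bm1$. By duplicating all elements of $U$, we may assume that $N=2|U|$ exceeds $1/(2\lambda)$ and the given constant.

Join copies $G^0,\dots,G^D$ of $G$ and $D$ signal arcs in parallel. We raise the signal costs to $N+s_{j,i}$, and the thresholds of the cube tree accordingly to $N+1/2$. If $u\in A_e$, then arc $e$ of $G^t$ costs $t/D$ in sample $(u,\bm0)$ and $1-t/D$ in sample $(u,\bm1)$. If $u\notin A_e$, it is free in both. Then $M=1$ and $\Gamma=\lambda DN$. By property (i), every path in one of the copies has total cost $|U|$. Signal arcs cost more, so $z_1=N/2$.

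Suppose the formula is satisfiable. Put the path from property (ii), taken in $G^{|\sigma|}$, in leaf $\sigma$ of the cube tree. A sample sent over Hamming distance $d$ pays $d/D$ and consumes effort at least $d/2$. Hence $\OPT\le2\Gamma/D=4\lambda z_1$.

Now let the formula be arbitrary and let $T$ be any tree with $\val(T)<z_1$. Let $P$ be the path that $T$ assigns to the midrange vector. Each sample can be pulled to this leaf with effort at most $D/2\le\Gamma$. So $P$ is not a signal arc, since one sample alone would then pay at least $N$.

If $P$ covered at most $\alpha|U|$ elements, it would have positive cost in at most $\alpha N$ samples. Pulling all of them takes effort at most $\alpha ND/2=\Gamma$ and collects the entire cost $z_1$ of $P$, a contradiction. So $P$ covers more than $\alpha|U|$ elements. This can be verified in polynomial time, and it is impossible for a no-formula by property (iii). An algorithm that finds such a tree under the promise would therefore distinguish the two cases of Fact~\ref{fact:pcp}.
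\end{proof}

\section{Conclusion}\label{sec:concl}

Decision trees can outperform a single solution only for $\lambda<1/2$ with a local budget, and only for $\lambda<1/4$ with a global budget. These values also mark the change in complexity. From there on, one nominal problem gives an optimal surrogate. For every smaller positive $\lambda$, the local problem has approximation threshold $2^D$. The global problem is $\Sigma_2^p$-complete in its range, and for shortest paths with many samples no efficient method has a better asymptotic guarantee than \OneSol, unless P${}={}$NP.

Three questions remain. We have determined the critical local budget for $N<2^D$ only up to lower-order terms. The lower bound $1/(4\lambda)$ is proved for shortest paths, and selection may admit a better ratio. Finally, our algorithm for (RIT) with a local budget enumerates splits, so it does not settle the approximability when the depth is part of the input.

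\end{document}
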